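\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\REd}{\mathrm{RE}_{\mathrm{d}}}
\newcommand{\REs}{\mathrm{RE}_{\mathrm{s}}}
\newcommand{\VO}{\mathrm{VO}}
\newcommand{\HV}{\mathrm{HV}}
\newcommand{\Dx}{\Delta_{\bx^\star}}
\newcommand{\Dg}{\Delta_{\bg}}
\newcommand{\tDg}{\tilde{\Delta}_{\bg}}
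\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}

\title{Exactly Feasible Constrained OCO under Feedback Delay: Sharp Threshold and Minimax Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization (OCO) with time-varying long-term constraints, where loss gradients arrive $\tau_f$ slots late and constraint functions arrive $\tau_g$ slots late. Each constraint has its own interior point with margin $\epsilon$. Known dynamic regret guarantees under delay come with a constraint violation that grows with the horizon $T$. We show that the violation can be removed entirely. If the constraints have accumulated variation at most $V$, the long-term constraints can be met exactly on every instance if and only if $\tau_gV\le\epsilon T$. For $2\epsilon\le V<\epsilon T/\tau_g$ and a benchmark of path length $P$, the dimension-free minimax dynamic regret of exactly feasible algorithms is, up to absolute constants, the smaller of $T$ and
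\[
\sqrt{\tau_fT(1+P)}+\frac{\min\{\tau_gV,\sqrt{\tau_gT(1+P)}\}}{\epsilon-\tau_gV/T}.
\]
It is attained by an efficient algorithm, termed Anchoring and Interior Mixing (AIM), which also handles time-varying delays and out-of-order feedback. We further give matching bounds on the violation when the variations are unknown, and show that without interior points the regret can be made independent of $\tau_g$. We apply the results to network resource allocation.
\end{abstract}

\section{Introduction}

\begin{table*}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Orders of Dynamic Regret and Constraint Violation, with $\ell=\tau+\min\{\tau\tDg,\tau^2\Dg\}$}
\label{tab}
\centering
\footnotesize
\begin{tabular}{|l|c|c|c|l|}\hline
Work & Delay & Dynamic regret & Violation & Interior points\\\hline\hline
\cite{COLDQ} & $1$ & $\sqrt{T(1+P)}$ & $1+\tDg$ (hard) & no\\\hline
\cite{SS} & $1$ & $\sqrt{T(1+P)}$ & $\sqrt{T(1+P)}$ (hard) & no\\\hline
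\cite{DTC} & $\tau$ & $\sqrt{\tau T(1+P)}+\Dg$ & $\sqrt{T/(1+P)}+\tau(1+\tDg)$ & yes\\\hline
\cite{Abd} & $\tau$ & $\tau^{3/2}\sqrt{T(1+P)}$ & $\tau^{3/2}\sqrt{T(1+P)}\log T$ (hard) & no\\\hline\hline
Corollary~\ref{cor:dtc} & $\tau$ & $\sqrt{\tau T(1+P)}$ & none & yes, $\tau\tDg\le\epsilon T/2$\\\hline
Theorem~\ref{thm:adapt} (variations unknown) & $\tau$ & $\sqrt{\tau T(1+P)}$ & $\min\{\ell,\sqrt{\tau\ell(1+P)}\}$ & yes\\\hline
Theorem~\ref{thm:noslater} & $\tau_f,\tau_g$ & $\sqrt{\tau_fT(1+P)}$ & $\sqrt{\tau_gT(1+P)}\log(2+\tau_g/\tau_f)$ (hard) & no\\\hline
\end{tabular}
\end{table*}

Online convex optimization (OCO) models an agent that must commit to each decision before it sees the corresponding convex loss \cite{Zink}. The agent is judged by its \emph{regret}, which is its excess loss over a benchmark. The benchmark is a fixed decision for the static regret, and the sequence of per-slot optimizers for the dynamic regret. In resource allocation, the decisions must also respect \emph{long-term} constraints, such as serving as much traffic as arrives. Moreover, reports on costs and demands usually reach the agent several slots late.

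Wang, Liang, Dong, Boudreau, and Abou-zeid \cite{DTC} gave the first dynamic regret bound for this problem. Let $\tau$ be the delay, $P$ the path length of the benchmark, and $\tDg$ and $\Dg$ the accumulated variation and squared variation of the constraints. Their algorithm DTC-OCO has $\cO(\sqrt{\tau T(1+P)}+\Dg)$ dynamic regret and $\cO(\sqrt{T/(1+P)}+\tau(1+\tDg))$ constraint violation. Later works removed some of these terms and weakened the assumptions \cite{COLDQ,SS,Abd}, but their violation bounds still grow with $T$ or with $\tDg$.

These guarantees therefore do not provide a feasible solution to the problem that was posed. The obstacle is that the interior point moves, so a decision known to be safe $\tau$ slots ago may now be infeasible. This raises two questions: when is exact feasibility possible, and how much regret does it cost? We answer both, and we let the losses and constraints have different delays $\tau_f$ and $\tau_g$. Our contributions are the following.
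\begin{itemize}
\item We propose Anchoring and Interior Mixing (AIM), which satisfies the long-term constraints exactly (Theorem~\ref{thm:main}). In the setting of \cite{DTC}, it has $\cO(\sqrt{\tau T(1+P)})$ dynamic regret and \emph{no} violation whenever $\tau\tDg\le\epsilon T/2$, where $\epsilon$ is the interior margin. For large $T$, this includes every case in which the violation bound of \cite{DTC} is sublinear.
\item We prove that $\tau_g\tDg=\epsilon T$ is the exact threshold for feasibility. Below it, the regret of AIM is minimax optimal jointly in the horizon, both delays, the path length, the constraint variation, and the distance to the threshold, with no logarithmic gap (Corollary~\ref{cor:minimax}).
\item When the variations are unknown, we retain the optimal orders of dynamic and static regret, and we determine the violation that must then be accepted (Theorems~\ref{thm:adapt} and~\ref{thm:lbadapt}).
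\item Without interior points, we obtain a regret bound free of $\tau_g$ together with a violation bound that does not grow with $\tau_f$ (Theorem~\ref{thm:noslater}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:aim} contains AIM, its analysis, and the lower bounds. Section~\ref{sec:app} treats network resource allocation, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

Table~\ref{tab} lists the closest guarantees. There, ``hard'' means that slack in one slot cannot offset violation in another.

With one-slot delay, fixed long-term constraints can be met exactly by tightening them \cite{Mah}. Time-varying constraints with a common interior point were studied in \cite{NY}. Both works concern the static regret. Dynamic regret was bounded in \cite{Chen}, assuming that the margin exceeds the largest one-slot change of the constraints. Our threshold condition is a delayed and time-averaged form of that assumption. Violation bounds that grow with $\tDg$ were given in \cite{Liu,COLDQ}. Supantha and Sinha \cite{SS} used a distance penalty to obtain $\cO(\sqrt{T(1+P)})$ dynamic regret and hard violation without knowing $P$. Feasibility in every slot, with sublinear dynamic regret, was achieved in \cite{Safe} when every one-slot change of the constraint is small.

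Without long-term constraints, a constant delay can be handled by interleaving $\tau$ copies of an algorithm \cite{WO}. Dynamic regret under arbitrary delays was analyzed in \cite{Wan,Qiu}. Delayed feedback with long-term constraints was considered in \cite{Cao,MALM,Huang}, and its dynamic regret in \cite{DTC}, the journal version \cite{DTCJ}, and the recent work \cite{Abd}. The bounds of \cite{Abd} improve with good predictions, and Table~\ref{tab} shows their worst case.

One can also interleave the algorithms of \cite{COLDQ} or \cite{SS}. This gives $\cO(\sqrt{\tau T(1+P)})$ regret with violation $\cO(\tau(1+\tDg))$ or $\cO(\sqrt{\tau T(1+P)})$, respectively. Neither is exactly feasible, and both charge the larger of the two delays to both metrics.

Several of our tools have precedents. Regularizing toward the point at which a delayed gradient was computed is taken from \cite{DTC}. Averaging separately updated stale iterates is used in asynchronous optimization \cite{Mish}. Our exact penalty arguments follow the pattern of \cite{SS}, exponentially growing penalties appear in \cite{SV}, and building up slack in advance is in the spirit of \cite{Mah}. Spreading a correction over the remaining horizon is known from revenue management \cite{Jasin}.

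\section{Constrained OCO with Two Feedback Delays}\label{sec:model}

\subsection{Problem Formulation}

Let $\X_0\subset\mathbb{R}^n$ be compact and convex. Slot $t$ has a convex loss $f_t$ and convex constraint functions $\bg_t=[g_t^1,\dots,g_t^C]^T$. The agent knows $T$ and seeks an online solution to
\begin{align*}
\textbf{P1}:\quad\min_{\{\bx_t\in\X_0\}}\ \sum_{t=1}^Tf_t(\bx_t)\quad\text{s.t.}\quad\sum_{t=1}^T\bg_t(\bx_t)\preceq\mathbf{0}.
\end{align*}
As in \cite{DTC}, the feedback consists of the (sub)gradient $\nabla f_t(\bx_t)$ and the function $\bg_t$. They carry time stamps and become usable in slots $t+d_t^f$ and $t+d_t^g$, respectively. The delays $d_t^j\ge1$ are not announced, but the agent knows bounds on their averages:
\[
\textstyle\sum_{t=1}^Td_t^j\le\tau_jT,\qquad j\in\{f,g\}.
\]
The delays are \emph{constant} if $d_t^j=\tau_j$ for all $t$. The model of \cite{DTC} has constant delays $\tau_f=\tau_g=\tau$.

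The following assumptions are implied by those of \cite{DTC}. They hold on $\X_0$ for all $t$ and $c$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{a1}
$\|\nabla f_t(\bx)\|\le D$, and the diameter of $\X_0$ is at most $R$.
\end{assumption}
\begin{assumption}\label{a2}
$g_t^c$ is $\beta$-Lipschitz, and $|g_t^c(\bx)|\le G$.
\end{assumption}
\begin{assumption}\label{a3}
For some $\epsilon>0$, each slot has a point $\tilde\bx_t\in\X_0$ with $\bg_t(\tilde\bx_t)\preceq-\epsilon\mathbf{1}$.
\end{assumption}

\subsection{Performance Metrics}

Let $\X_t=\{\bx\in\X_0:\bg_t(\bx)\preceq\mathbf{0}\}$. A \emph{comparator} is a sequence $\bu_t\in\X_t$. Its path length and our regret against it are
\[
P_\bu=\sum_{t=2}^T\|\bu_t-\bu_{t-1}\|,\quad\RE(\bu)=\sum_{t=1}^T[f_t(\bx_t)-f_t(\bu_t)].
\]
The dynamic regret $\REd(T)$ uses any choice of optimizers $\bx_t^\star\in\arg\min_{\X_t}f_t$, whose path length is denoted by $\Dx$. The static regret $\REs(T)$ uses the best constant comparator, if one exists. With $h_t(\bx)=\max\{0,\max_cg_t^c(\bx)\}$, the constraint violation and the hard violation are
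\[
\VO^c(T)=\sum_{t=1}^Tg_t^c(\bx_t),\qquad\HV(T)=\sum_{t=1}^Th_t(\bx_t).
\]
Exact feasibility means that $\VO^c(T)\le0$ for every $c$. The function $h_t$ is convex and $\beta$-Lipschitz, so it has subgradients $\nabla h_t$ relative to $\X_0$ of norm at most $\beta$.

Write $\|\bg\|_\infty=\max_{c}\max_{\bx\in\X_0}|g^c(\bx)|$, and set $\bg_t\equiv-\epsilon\mathbf{1}$ for $t\le0$. The variations of the constraints are
\[
\tDg=\sum_{t=1}^T\|\bg_t-\bg_{t-1}\|_\infty,\quad\Dg=\sum_{t=1}^T\|\bg_t-\bg_{t-1}\|_\infty^2.
\]
They exceed their counterparts in \cite{DTC} by at most an additive constant, which comes from the term $t=1$.

Let $\hat\bg_t$ be the newest constraint function usable in slot $t$, or $\bg_0$ if there is none. Define $\hat h_t$ from $\hat\bg_t$ in the same way as $h_t$, and let $e_t=\|\bg_t-\hat\bg_t\|_\infty$. For constant delays, $\hat\bg_t=\bg_{t-\tau_g}$, and the triangle and Cauchy--Schwarz inequalities give
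\begin{align}
\textstyle\sum_te_t\le\tau_g\tDg,\qquad\sum_te_t^2\le\tau_g^2\Dg.\label{eq:stale}
\end{align}

\section{Anchoring and Interior Mixing (AIM)}\label{sec:aim}

We first describe AIM and bound its performance. We then prove matching lower bounds, treat unknown variations and the absence of interior points, and compare with existing results.

\subsection{AIM Algorithm}

\subsubsection{Interior Mixing}
In slot $t$, AIM finds a point $\hat\bx_t\in\X_0$ with $\hat\bg_t(\hat\bx_t)\preceq-\epsilon\mathbf{1}$ and plays
\begin{align}
\bx_t=(1-\theta_t)\by_t+\theta_t\hat\bx_t,\qquad\theta_t\in[0,1].\label{eq:mix}
\end{align}
Here $\by_t\in\X_0$ is an auxiliary point that tracks the benchmark. The point $\hat\bx_t$ may violate the current constraint, and we will only need it to have slack on average.

\subsubsection{Anchored Update}
The points $\by_t$ are computed from one or both of the streams $j\in\{f,g\}$. In slot $s$, stream $j$ creates a message $(j,s)$ containing a vector $\bxi_s^j$ with $\|\bxi_s^j\|\le G_j$. The message is \emph{pending} in slots $s,\dots,s+d_s^j-1$ and \emph{arrives} in slot $s+d_s^j$. Let $n_t^j\ge1$ count the messages of stream $j$ that are pending in slot $t$. This number is known at the start of the slot. Given a path length bound $P$, put
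\[
\Gamma=R^2+2RP,\quad W_j=G_j\sqrt{\frac{\tau_jT}{2\Gamma}},\quad W=\sum_jW_j.
\]

The update moves a total regularization weight $W$ forward in time. In slot $t$, a pending message $(j,s)$ holds the weight
\[
w_{s,t}^j=\frac{W_j}{\max_{s\le r\le t}n_r^j}
\]
at the point $\by_s$. For $0\le s<t$, let $m_{s,t}$ be the total weight held at $\by_s$ in slot $t$, and let $m_{t,t}=W-\sum_{s<t}m_{s,t}$. Initially, $m_{0,0}=W$ and $\by_0\in\X_0$ is arbitrary. Stream $j$ holds at most $W_j$ in total, so $m_{t,t}\ge\sum_jw_{t,t}^j>0$ for $t\ge1$.

In slot $t$, the point $\by_s$ releases the weight $a_{s,t}=m_{s,t-1}-m_{s,t}$, and $\sum_{s<t}a_{s,t}=m_{t,t}$. We split $a_{s,t}$ into \emph{pieces} $(w,\bp)$, each with a weight $w$ and an anchor $\bp$. Every arriving message $(j,s)$ gives the piece
\[
w=w_{s,t-1}^j,\qquad\bp=\Pi_{\X_0}\big(\by_s-\bxi_s^j/(2w)\big),
\]
where $\Pi$ denotes Euclidean projection. The rest of $a_{s,t}$ is nonnegative because held weights never increase, and it forms a piece with anchor $\by_s$. Given a convex function $\psi_t$ known in slot $t$, the point $\by_t$ solves
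\[
\textbf{P2}:\quad\min_{\by\in\X_0}\ \psi_t(\by)+\sum_{(w,\bp)}w\|\by-\bp\|^2,
\]
where the sum is over the pieces released in slot $t$. If $\psi_t=0$, then $\by_t$ is simply the weighted average of the anchors.

\subsubsection{Parameters}
Given a bound $L<\epsilon T$ on $\sum_te_t$, set
\begin{gather*}
A=D\sqrt{2\tau_fT\Gamma},\quad B=\beta\sqrt{2\tau_gT\Gamma},\quad\mu=\epsilon-L/T,\\
\lambda=5DR/\mu,\qquad E=A+\lambda\min\{B,2L\},\\
\theta_t\equiv\theta=\min\{1,E/(2DRT)\}.
\end{gather*}
AIM always uses the stream $\bxi_t^f=\nabla f_t(\bx_t)$, with $G_f=D$. If $B\le2L$, it also uses the stream $\bxi_t^g=\lambda\nabla h_t(\by_t)$, with $G_g=\lambda\beta$, and takes $\psi_t=0$. If $B>2L$, it uses no second stream and takes $\psi_t=\lambda\hat h_t$.

\subsection{Regret and Constraint Violation Bounds}

Our first lemma relates the decision $\bx_t$ to the point $\by_t$. It accounts for the loss gradient being observed at $\bx_t$ only.

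\begin{lemma}\label{lem:mix}
Under (\ref{eq:mix}), we have $g_t^c(\hat\bx_t)\le e_t-\epsilon$ and, for every $\bu\in\X_0$,
\begin{align}
&g_t^c(\bx_t)\le(1-\theta_t)h_t(\by_t)+\theta_tg_t^c(\hat\bx_t),\label{eq:m1}\\
&f_t(\bx_t)-f_t(\bu)\le\ip{\nabla f_t(\bx_t)}{\by_t-\bu}+DR\theta_t,\label{eq:m2}\\
&\ip{\nabla f_t(\bx_t)}{\by_t-\bx_t^\star}\ge-\tfrac{DR}{\epsilon}h_t(\by_t)-2DR\theta_t.\label{eq:m3}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first claim follows from the definition of $e_t$. Convexity and $\|\bx_t-\by_t\|\le R\theta_t$ give (\ref{eq:m1}) and (\ref{eq:m2}).

Let $h=h_t(\by_t)$ and $\by'=(\epsilon\by_t+h\tilde\bx_t)/(\epsilon+h)$. By convexity, $\by'\in\X_t$. Also, $\|\by'-\by_t\|\le Rh/\epsilon$. Hence
\[
f_t(\bx_t)-f_t(\bx_t^\star)\ge f_t(\bx_t)-f_t(\by')\ge-DR(\theta_t+h/\epsilon).
\]
Combining this with (\ref{eq:m2}) for $\bu=\bx_t^\star$ gives (\ref{eq:m3}).
\end{IEEEproof}

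The next lemma shows that each stream pays only for its own delay. No term multiplies the delay of one stream by the gradient size of the other. This is needed because $G_g$ grows like $1/\mu$ near the threshold.

\begin{lemma}\label{lem:anchor}
Run the anchored update for $T'\le T$ slots, with total delay at most $\tau_jT$ in stream $j$. For every sequence $\bu_t\in\X_0$ of path length at most $P$,
\begin{multline*}
\sum_{t=1}^{T'}\Big[\psi_t(\by_t)-\psi_t(\bu_t)+\sum_j\ip{\bxi_t^j}{\by_t-\bu_t}\Big]\\
\le\sum_jG_j\sqrt{2\tau_jT\Gamma}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Append a slot $T'+1$ with $\psi_{T'+1}=0$, in which all remaining messages arrive and none is created. This only shortens delays and leaves $\by_1,\dots,\by_{T'}$ unchanged. Set $\bu_0=\bu_1$ and $\bu_{T'+1}=\bu_{T'}$, and define
\[
\phi_s=\|\by_s-\bu_s\|^2+2R\sum_{r=s+1}^{T'}\|\bu_r-\bu_{r-1}\|
\]
and $\Phi_t=\sum_{s\le t}m_{s,t}\phi_s$. Then $\Phi_t\ge0$, $\Phi_0\le W\Gamma$, and
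\begin{align}
\textstyle\Phi_t-\Phi_{t-1}=\sum_{s<t}a_{s,t}(\phi_t-\phi_s).\label{eq:pot}
\end{align}

The objective of \textbf{P2} is $2m_{t,t}$-strongly convex. Comparing its minimizer with $\bu_t$ and dropping nonnegative terms gives
\[
\psi_t(\by_t)+m_{t,t}\|\by_t-\bu_t\|^2\le\psi_t(\bu_t)+\sum_{(w,\bp)}w\|\bp-\bu_t\|^2.
\]
Every anchor lies in $\X_0$, so a piece released by $\by_s$ satisfies
\[
\|\bp-\bu_t\|^2\le\|\bp-\bu_s\|^2+2R\sum_{r=s+1}^t\|\bu_r-\bu_{r-1}\|.
\]
If the piece belongs to a message $(j,s)$, nonexpansiveness of the projection gives
\[
w\|\bp-\bu_s\|^2\le w\|\by_s-\bu_s\|^2-\ip{\bxi_s^j}{\by_s-\bu_s}+\frac{G_j^2}{4w}.
\]
For every other piece, $\bp=\by_s$. Inserting these three inequalities into (\ref{eq:pot}), we obtain
\begin{multline*}
\Phi_t-\Phi_{t-1}\le\psi_t(\bu_t)-\psi_t(\by_t)\\
+\sum_{(j,s)\text{ arriving in }t}\Big[\frac{G_j^2}{4w_{s,t-1}^j}-\ip{\bxi_s^j}{\by_s-\bu_s}\Big].
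\end{multline*}

The count $n_r^j$ grows by at most one per slot. Thus an arriving message has $W_j/w_{s,t-1}^j\le n_s^j+d_s^j$. Counting the pairs of a message and a slot in which it is pending gives $\sum_sn_s^j=\sum_sd_s^j\le\tau_jT$. Summing over $t\le T'+1$ therefore bounds the left side of the claim by
\[
\sum_j\Big[W_j\Gamma+\frac{G_j^2\tau_jT}{2W_j}\Big].
\]
By the choice of $W_j$, this equals the right side.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\Dx\le P$ and $\sum_te_t\le L<\epsilon T$. Then AIM satisfies
\[
\VO^c(T)\le0\quad\text{for every }c.
\]
For every comparator with $P_\bu\le P$, including the dynamic and static benchmarks,
\[
\RE(\bu)\le\frac32E=\frac32A+\frac{15DR}{2}\cdot\frac{\min\{B,2L\}}{\epsilon-L/T}.
\]
In addition, $\HV(T)\le\epsilon E/(2DR)$.
\end{theorem}
\begin{IEEEproof}
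Let $H=\sum_th_t(\by_t)$. We claim that every comparator with $P_\bu\le P$ satisfies
\begin{align}
\textstyle\sum_t\ip{\nabla f_t(\bx_t)}{\by_t-\bu_t}+\lambda H\le E.\label{eq:key}
\end{align}
Note that $h_t(\bu_t)=0$. If $B\le2L$, then $\ip{\bxi_t^g}{\by_t-\bu_t}\ge\lambda h_t(\by_t)$, and Lemma~\ref{lem:anchor} gives the bound $A+\lambda B$. If $B>2L$, then $|h_t-\hat h_t|\le e_t$ implies $\psi_t(\by_t)-\psi_t(\bu_t)\ge\lambda h_t(\by_t)-2\lambda e_t$, and Lemma~\ref{lem:anchor} gives the bound $A+2\lambda L$. This proves (\ref{eq:key}).

By (\ref{eq:m2}) and (\ref{eq:key}), $\RE(\bu)\le E+DR\theta T\le3E/2$.

Next, we show that
\begin{align}
(1-\theta)H\le\mu\theta T.\label{eq:debt}
\end{align}
This is trivial if $\theta=1$. Otherwise, $E=2DR\theta T$. Taking $\bu_t=\bx_t^\star$ in (\ref{eq:key}) and using (\ref{eq:m3}) gives
\[
(\lambda-DR/\epsilon)H\le E+2DR\theta T=4DR\theta T.
\]
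Since $\mu\le\epsilon$, we have $\lambda-DR/\epsilon\ge4DR/\mu$, and (\ref{eq:debt}) follows.

Lemma~\ref{lem:mix} also gives
\begin{align}
\textstyle\sum_tg_t^c(\hat\bx_t)\le L-\epsilon T=-\mu T.\label{eq:slack}
\end{align}
Summing (\ref{eq:m1}) yields $\VO^c(T)\le(1-\theta)H-\mu\theta T\le0$. Finally, $h_t(\bx_t)\le(1-\theta)h_t(\by_t)+\theta e_t$, so $\HV(T)\le\mu\theta T+\theta L=\epsilon\theta T\le\epsilon E/(2DR)$.
\end{IEEEproof}

\subsection{Lower Bounds and the Feasibility Threshold}

In this subsection, the delays are constant and divide $T$, and $0<\epsilon\le1$. Let $\mathcal{I}(P,V)$ be the class of instances, of any dimension, that satisfy Assumptions~\ref{a1}--\ref{a3} with $D=R=\beta=G=4$, have $\tDg\le V$, and admit optimizers with $\Dx\le P$. Algorithms may be randomized and may know all these parameters. Our hard instances have a single constraint, so we omit the index $c$. They use the following construction.

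\begin{lemma}\label{lem:bits}
Let $K\ge1$ be an integer and
\[
0<a\le a_K\triangleq\tfrac12\min\{1,\sqrt{(1+P)/K}\}.
\]
There are a cube $\mathcal{V}$ of diameter at most $\sqrt2$ and independent random $1$-Lipschitz affine functions $\chi_1,\dots,\chi_K:\mathcal{V}\to[0,a]$ with two properties. First, $\EE\chi_k(\bv)=a/2$ for every $\bv$. Second, every realization admits $\bv^1,\dots,\bv^K\in\mathcal{V}$, of path length at most $P$, with $\chi_k(\bv^k)=\chi_{k-1}(\bv^k)=0$, where $\chi_0\equiv0$.
\end{lemma}
\begin{IEEEproof}
Let $Q=\min\{K,\lfloor P\rfloor+1\}$ and $m=\lceil K/Q\rceil$. Then $m\le2K/Q\le\max\{2,4K/(1+P)\}$, so $a\sqrt m\le1$. Take $\mathcal{V}=[0,a]^{2m}$.

Divide $1,\dots,K$ into at most $Q$ consecutive groups of size at most $m$. Give the indices $k$ of a group distinct coordinates $j_k$, from the first half of the coordinates for odd groups and from the second half for even groups. Let $\chi_k(\bv)=|v_{j_k}-a\sigma_k|$, where the $\sigma_k\in\{0,1\}$ are independent fair bits. This function is affine on $\mathcal{V}$ and has mean $a/2$.

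To construct $\bv^k$, set the coordinates of each group to the values $a\sigma_k$ when that group begins. The coordinates of the preceding group are unaffected. There are at most $Q-1\le P$ moves, each of length at most one.
\end{IEEEproof}

\begin{theorem}\label{thm:lb}
For any algorithm, each of the following bounds holds on some instance in $\mathcal{I}(P,V)$.

(i) $\EE\,\REd(T)\ge\frac14\min\{T,\sqrt{\tau_fT(1+P)}\}$.

(ii) If $2\epsilon\le V<\epsilon T/\tau_g$ and the algorithm has $\EE\,\VO(T)\le0$ throughout $\mathcal{I}(P,V)$, then
\[
\EE\,\REd(T)\ge\frac1{24}\min\Big\{T,\frac{\min\{\tau_gV,\sqrt{\tau_gT(1+P)}\}}{\epsilon-\tau_gV/T}\Big\}.
\]

(iii) If $\tau_gV>\epsilon T$, then, regardless of the regret,
\[
\EE\,\VO(T)\ge\tfrac18\min\{\tau_gV-\epsilon T,\ T,\ \sqrt{\tau_gT(1+P)}\}.
\]
\end{theorem}
\begin{IEEEproof}
It suffices to prove each bound on average over a random instance in the class.

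For (i), form $K=T/\tau_f$ blocks of $\tau_f$ slots. Take $a=a_K$, $\X_0=\mathcal{V}$, $g_t\equiv-\epsilon$, and $f_t=\chi_k$ in block $k$. The decisions in block $k$ are independent of $\chi_k$, while $\bv^k$ has zero loss. The expected regret is therefore $a_KT/2$.

For (ii) and (iii), form $K=T/\tau_g$ blocks of $\tau_g$ slots. Fix $a\in(0,a_K]$ and $\gamma\in[0,\epsilon]$, to be chosen below. Let $\mathcal{S}$ be the probability simplex with $N\ge4\epsilon/a$ vertices. On $\X_0=[0,1]\times\mathcal{S}\times\mathcal{V}$, with $\bx=(z,\bq,\bv)$, define in block $k$
\[
f_t(\bx)=z,\qquad g_t(\bx)=-\gamma z-(\epsilon-\gamma)q_{i_k}+\chi_k(\bv).
\]
The indices $i_k$ are uniform on $\{1,\dots,N\}$ and independent of all other randomness.

Assumptions~\ref{a1} and~\ref{a2} hold. Assumption~\ref{a3} holds at $z=1$, $q_{i_k}=1$, and $\bv=\bv^k$. For any fixed $\bq$, the points $(0,\bq,\bv^k)$ are optimizers with path length at most $P$. The constraint changes by at most $\epsilon+a$ in slot one, and by at most $\epsilon-\gamma+a$ between blocks. Hence
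\begin{align}
\tDg\le K(\epsilon+a)-(K-1)\gamma.\label{eq:lbvar}
\end{align}
The decisions in block $k$ are independent of $(i_k,\chi_k)$, so $\EE g_t(\bx_t)\ge-\gamma\EE z_t-\epsilon/N+a/2$. Since $\REd(T)=\sum_tz_t$,
\begin{align}
\EE\,\VO(T)+\gamma\,\EE\,\REd(T)\ge aT/4.\label{eq:lbtrade}
\end{align}

For (iii), choose $\gamma=0$ and $a=\min\{V/K-\epsilon,a_K\}$. Then (\ref{eq:lbvar}) is at most $V$, and (\ref{eq:lbtrade}) gives the claim.

For (ii), the hypothesis implies $K\ge3$. Let $\mu=\epsilon-V/K$, and choose
\[
a=\min\Big\{\frac{V}{2K},a_K\Big\},\qquad\gamma=\frac{K}{K-1}(\mu+a).
\]
We have $K(\mu+a)\le K\epsilon-V/2\le(K-1)\epsilon$, so $\gamma\le\epsilon$. The right side of (\ref{eq:lbvar}) equals $V$. Using $\EE\,\VO(T)\le0$ and $\gamma\le\frac32(\mu+a)$ in (\ref{eq:lbtrade}) gives
\[
\EE\,\REd(T)\ge\frac{aT}{6(\mu+a)}\ge\frac1{12}\min\Big\{T,\frac{aT}{\mu}\Big\}.
\]
Since $V/K<1$, we have $aT=\frac12\min\{\tau_gV,\sqrt{\tau_gT(1+P)}\}$, which proves (ii).
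\end{IEEEproof}

\begin{corollary}\label{cor:minimax}
\textit{Threshold and minimax regret:} Exact feasibility can be guaranteed on $\mathcal{I}(P,V)$ if and only if $\tau_gV\le\epsilon T$. For $2\epsilon\le V<\epsilon T/\tau_g$, the minimax dynamic regret of exactly feasible algorithms is, up to absolute constants,
\[
\min\Big\{T,\ \sqrt{\tau_fT(1\!+\!P)}+\frac{\min\{\tau_gV,\sqrt{\tau_gT(1\!+\!P)}\}}{\epsilon-\tau_gV/T}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
If $\tau_gV\le\epsilon T$, playing $\hat\bx_t$ is exactly feasible by Lemma~\ref{lem:mix} and (\ref{eq:stale}). The converse is Theorem~\ref{thm:lb}(iii). The upper bound on the regret is Theorem~\ref{thm:main} with $L=\tau_gV$, together with $\REd(T)\le DRT$. The lower bound is the larger of (i) and (ii) in Theorem~\ref{thm:lb}.
\end{IEEEproof}

\subsection{Unknown Variations}

AIM uses $P$ and $L$ to decide how much slack to collect. We now dispense with both, for constant delays $\tau_f=\tau_g=\tau\le T$. The idea is to collect a small reserve and to repay each observed violation evenly over the remaining slots.

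We use the Ader algorithm of Zhang, Lu, and Zhou \cite{Ader}, which is deterministic and has the following guarantee. Over $N$ rounds with one-slot delay and linear losses with $\|\bxi_t\|\le G'$, it achieves
\[
\textstyle\sum_t\ip{\bxi_t}{\by_t-\bu_t}\le C_0G'\sqrt{NR(R+P_\bu)}
\]
simultaneously for all sequences $\bu_t\in\X_0$, where $C_0$ is an absolute constant.

Let $r_t=T-t+1$, $\mu=\epsilon/2$, and $\lambda=18DR/\epsilon$. \emph{Adaptive AIM} obtains $\by_t$ from $\tau$ interleaved copies of Ader, one for each residue of $t$ modulo $\tau$. They are run on $\bxi_t=\nabla f_t(\bx_t)+\lambda\nabla h_t(\by_t)$ and restarted whenever $r_t$ is a power of two. The decision is (\ref{eq:mix}), with $\theta_0=0$ and
\[
\theta_t=\min\Big\{1,\ \theta_{t-1}+\frac{b_t}{\mu r_t}\Big\}.
\]
Here $b_1=\mu\sqrt{\tau T}$, $b_t=0$ for $1<t\le\tau$, and $b_t=(1-\theta_{t-\tau})h_{t-\tau}(\by_{t-\tau})$ for $t>\tau$.

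\begin{theorem}\label{thm:adapt}
Let Assumptions~\ref{a1}--\ref{a3} hold, and define
\[
\ell=\min\{T,\ \tau+2\tau\tDg/\epsilon,\ \tau+4\tau^2\Dg/\epsilon^2\}.
\]
For every comparator $\bu$ and every $c$, Adaptive AIM satisfies
\begin{align*}
\RE(\bu)&\le C_1\sqrt{\tau T(1+P_\bu)},\\
\VO^c(T)&\le C_1\min\{\ell,\sqrt{\tau\ell(1+\Dx)}\}-\tfrac{\epsilon}{2}\sqrt{\tau T},
\end{align*}
where $C_1$ depends only on $D,R,\beta,G$, and $\epsilon$.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal{N}$ consist of $T$ and the powers of two up to $T$. For $N\in\mathcal{N}$, the last $N$ slots are a union of restart intervals. The square roots of their lengths sum to at most $1+\sum_{i=1}^{\lceil\log_2N\rceil}2^{(i-1)/2}\le4\sqrt N$. Each copy of Ader sees a subsequence of $\bu$, whose path length is at most $P_\bu$. Applying Cauchy--Schwarz over the copies and using convexity of $h_t$, we get
\begin{align}
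\sum_{t:r_t\le N}\ip{\nabla f_t(\bx_t)}{\by_t-\bu_t}+\lambda H(N)\le Z_\bu\sqrt N,\label{eq:suffix}
\end{align}
where $H(m)=\sum_{t:r_t\le m}h_t(\by_t)$ for real $m>0$, and $Z_\bu=4C_0(D+\lambda\beta)\sqrt{\tau R(R+P_\bu)}$.

Let $\bar b_t=\mu r_t(\theta_t-\theta_{t-1})\in[0,b_t]$. Then $\bar b_1=b_1$ and $\theta_t=\sum_{s\le t}\bar b_s/(\mu r_s)$. Consequently,
\begin{align}
\mu\sum_{t:r_t\le N}\theta_t=\sum_{s=1}^T\bar b_s\min\{1,N/r_s\}.\label{eq:theta}
\end{align}

\emph{Regret.} For $N=T$, (\ref{eq:theta}) is at most $b_1+H(T)$. Since $\lambda\ge DR/\mu$, (\ref{eq:m2}) and (\ref{eq:suffix}) give $\RE(\bu)\le Z_\bu\sqrt T+DR\sqrt{\tau T}$.

\emph{Violation in the last slots.} Let $Y=\sup_{m\ge\tau}H(m)/\sqrt m$, which is finite, and let $U(m)=\sum_{t:r_t\le m}b_t$. The term $b_1$ occurs in $U(m)$ only if $m\ge T$. Hence, for $m\ge\tau$,
\begin{align}
U(m)&\le\mu\sqrt{\tau m}+H(m+\tau)\notag\\
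&\le(\mu\sqrt\tau+\sqrt2\,Y)\sqrt m.\label{eq:U}
\end{align}
We have $\min\{1,N/r\}=\int_N^\infty Nm^{-2}\mathbf{1}\{r\le m\}\,dm$. Thus, for $N\ge\tau$, (\ref{eq:theta}) is at most
\[
\int_N^\infty Nm^{-2}U(m)\,dm\le2(\mu\sqrt\tau+\sqrt2\,Y)\sqrt N.
\]
Taking $\bu=\bx^\star$ in (\ref{eq:suffix}) and using (\ref{eq:m3}) now gives
\[
\frac{17DR}{\epsilon}H(N)\le\Big(Z_{\bx^\star}+4DR\sqrt\tau+\frac{8\sqrt2DR}{\epsilon}Y\Big)\sqrt N.
\]
For $m\ge\tau$, choose the least $N\in\mathcal{N}$ with $N\ge\min\{m,T\}$. Then $\tau\le N\le2m$ and $H(m)\le H(N)$. Dividing by $\sqrt m$ and taking the supremum yields
\[
\frac{17DR}{\epsilon}Y\le\sqrt2\,(Z_{\bx^\star}+4DR\sqrt\tau)+\frac{16DR}{\epsilon}Y.
\]
Therefore $Y=\cO(\sqrt{\tau(1+\Dx)})$. The first line of (\ref{eq:U}) also gives $U(\ell)\le(\mu+2G)\ell$. Together,
\begin{align}
U(\ell)=\cO\big(\min\{\ell,\sqrt{\tau\ell(1+\Dx)}\}\big).\label{eq:Ul}
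\end{align}

\emph{Repayment.} Let $t^*$ be the first slot with $\theta_{t^*}=1$, or $T+1$ if there is none. The term $(1-\theta_t)h_t(\by_t)$ vanishes for $t\ge t^*$, and it equals $\bar b_{t+\tau}$ for $t+\tau<t^*$. At most $\tau$ slots remain, so
\begin{align}
\textstyle\sum_t(1-\theta_t)h_t(\by_t)\le G\tau+\sum_{s\ge2}\bar b_s.\label{eq:booked}
\end{align}
Let $\bar g_s$ be the average of $g_t^c(\hat\bx_t)$ over $s\le t\le T$. It is always at most $G$. By Lemma~\ref{lem:mix}, (\ref{eq:stale}), and Cauchy--Schwarz,
\[
\bar g_s\le-\epsilon+\min\big\{\tau\tDg/r_s,\ \tau\sqrt{\Dg/r_s}\big\}.
\]
This is at most $-\mu$ whenever $r_s>\ell$. Hence
\[
\sum_t\theta_tg_t^c(\hat\bx_t)=\sum_s\frac{\bar b_s\bar g_s}{\mu}\le-\sum_s\bar b_s+\Big(1+\frac G\mu\Big)U(\ell).
\]
Adding (\ref{eq:booked}) and using (\ref{eq:m1}) gives
\[
\VO^c(T)\le G\tau-b_1+(1+G/\mu)U(\ell).
\]
The claim follows from (\ref{eq:Ul}) and $\tau\le\ell$.
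\end{IEEEproof}

The next theorem shows that this violation cannot be avoided by an algorithm with $\cO(\sqrt{\tau T})$ regret on time-invariant instances.

\begin{theorem}\label{thm:lbadapt}
Let $0<\epsilon\le1$ and $P\ge0$, and let $\ell<T$ be a positive multiple of $\tau'=\lceil\tau/2\rceil$. For every algorithm, there are two instances satisfying Assumptions~\ref{a1}--\ref{a3} with $D=R=\beta=G=4$ such that
\[
\EE_1\VO(T)\ge\tfrac1{12}\min\{\ell,\sqrt{\tau\ell(1+P)}\}-\epsilon\,\EE_0\REd(T),
\]
where $\EE_i$ refers to instance $i$. Instance $0$ is time-invariant. Instance $1$ has $\Dx\le P$, $\tDg\le1+6\ell/\tau$, and $\Dg\le1+36\ell/\tau^2$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:bits} with $K=\ell/\tau'$ and $a=a_K$. Let $\bx=(z,q_0,q_1,\bv)\in[0,1]\times[-1,1]^2\times\mathcal{V}$ and $f_t(\bx)=z$. With independent fair signs $s_k$, define
\[
\varphi_0(\bx)=-\epsilon z,\qquad\varphi_k(\bx)=\epsilon s_kq_{k\bmod2}+\chi_k(\bv)
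\]
for $1\le k\le K$. Instance $0$ has $g_t=\varphi_0$ throughout. Instance $1$ agrees with it up to slot $t_0=T-\ell$. For $t=t_0+(k-1)\tau'+i$ with $1\le i\le\tau'$, it has
\[
g_t=(1-i/\tau')\varphi_{k-1}+(i/\tau')\varphi_k.
\]

In these slots, $(0,0,0,\bv^k)$ is an optimizer, and $(0,0,0,\bv^1)$ is one in all earlier slots. Thus $\Dx\le P$. At $z=1$ and $\bv=\bv^k$, we can choose $q_0$ and $q_1$ so that $\varphi_{k-1}=\varphi_k=-\epsilon$, which verifies Assumption~\ref{a3}. The constraint changes by at most $1$ in slot one, and by at most $3/\tau'$ in each of the last $\ell$ slots. This gives the bounds on $\tDg$ and $\Dg$.

For $k\ge1$, the function $\varphi_k$ has a positive coefficient in at most $2\tau'-1\le\tau$ consecutive slots. The decisions in those slots are independent of $\varphi_k$, so $\EE\varphi_k(\bx_t)=a/2$ there. These coefficients sum to at least $\ell/2$ over all $k\ge1$ and $t$, and so contribute at least $a\ell/4$ to the expected violation.

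The function $\varphi_0$ appears only before slot $t_0+\tau'$, when the feedback of the two instances is still identical. It therefore contributes at least $-\epsilon\,\EE_0\sum_tz_t=-\epsilon\,\EE_0\REd(T)$. Finally, $a\ell/4=\frac18\min\{\ell,\sqrt{\tau'\ell(1+P)}\}$ and $\tau'\ge\tau/2$. Some realization of instance $1$ attains at least the average.
\end{IEEEproof}

\subsection{Separating the Delays without Interior Points}

We return to general delays and replace Assumption~\ref{a3} by $\X_t\ne\emptyset$. Let $\rho_t(\bx)$ be the distance from $\bx$ to $\X_t$, which is convex and $1$-Lipschitz, and let $B_0=B/\beta$.

\emph{Phased AIM} plays $\bx_t=\by_t$ in phases $i=0,1,\dots$. Each phase restarts the anchored update and ignores older messages. It uses $\psi_t=0$, $\bxi_t^f=\nabla f_t(\bx_t)$, and $\bxi_t^g=\lambda_i\nabla\rho_t(\bx_t)$, where $G_g=\lambda_i=2^iD\sqrt{\tau_f/\tau_g}$. The next phase begins as soon as the values $\rho_t(\bx_t)$ known from the current phase sum to more than $3B_0$.

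\begin{theorem}\label{thm:noslater}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $\X_t\neq\emptyset$ and $\Dx\le P$. For every comparator with $P_\bu\le P$, Phased AIM satisfies
\begin{align*}
\RE(\bu)&\le2D\sqrt{2\tau_fT\Gamma},\\
\HV(T)&\le\big(16+2[\log_2(\tau_g/\tau_f)]^+\big)\beta\sqrt{2\tau_gT\Gamma}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $\RE_i(\bu)$ and $H_i$ be the regret and the sum of $\rho_t(\bx_t)$ in phase $i$, and let $J$ be the last phase. Since $\lambda_iB_0=2^iA$, Lemma~\ref{lem:anchor} gives
\begin{align}
\RE_i(\bu)+\lambda_iH_i\le(1+2^i)A\le2\lambda_iB_0.\label{eq:phase}
\end{align}
For $i<J$, we have $H_i>3B_0$, so $\RE_i(\bu)\le-2^iA$. The total regret is thus at most $(1+2^J)A-(2^J-1)A=2A$.

Projecting $\bx_t$ onto $\X_t$ shows that $f_t(\bx_t)-f_t(\bx_t^\star)\ge-D\rho_t(\bx_t)$. Hence (\ref{eq:phase}) gives $(\lambda_i-D)H_i\le2\lambda_iB_0$. A phase with $\lambda_i\ge3D$ therefore has $H_i\le3B_0$ and must be the last one. It follows that $J+1\le4+\frac12[\log_2(\tau_g/\tau_f)]^+$.

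In the final slot of a phase, its known distances sum to at most $3B_0$. If $k$ constraint messages are then pending, their delays sum to at least $1+\dots+k$, so $k\le\sqrt{2\tau_gT}$. They add at most $kR\le B_0$. Thus $H_i\le4B_0$ for every $i$, and $h_t\le\beta\rho_t$ gives the claim.
\end{IEEEproof}

\subsection{Discussion on the Bounds}

We specialize to the constant delay $\tau$ of \cite{DTC}. Following that work, we write $\Dx=\cO(T^\delta)$, $\Dg=\cO(T^\nu)$, and $\tDg=\cO(T^\kappa)$.

\subsubsection{Known Path Length}
By (\ref{eq:stale}), $\sum_te_t$ is at most both $\tau\tDg$ and $\tau\sqrt{T\Dg}$. Theorem~\ref{thm:main} with $L=\epsilon T/2$ therefore gives the following.

\begin{corollary}\label{cor:dtc}
Suppose that $\tau\tDg\le\epsilon T/2$ or $\tau^2\Dg\le\epsilon^2T/4$. Given a bound $P=\cO(T^\delta)$ on $\Dx$, AIM achieves
\[
\REd(T)=\cO\big(\tau^{\frac12}T^{\frac{1+\delta}2}\big),\qquad\VO^c(T)\le0.
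\]
\end{corollary}

The corresponding bounds in \cite[Corollary 8]{DTC} are $\cO(\max\{\tau^{\frac12}T^{\frac{1+\delta}2},T^\nu\})$ and $\cO(\max\{T^{\frac{1-\delta}2},\tau T^\kappa\})$. Corollary~\ref{cor:dtc} also covers variations that grow linearly at a small enough rate, where both of those bounds are linear.

\subsubsection{Unknown Path Length}
Theorem~\ref{thm:adapt} gives $\cO(\tau^{\frac12}T^{\frac{1+\delta}2})$ dynamic regret and $\cO(\tau^{\frac12}T^{\frac12})$ static regret. Compared with \cite[Corollary 9]{DTC}, the exponent $\frac12+\delta$ falls to $\frac{1+\delta}{2}$, and $T^\nu$ disappears from both regrets. For fixed $\tau$, the violation is $\cO(T^{(\nu+\min\{\nu,\delta\})/2})$. One may always take $\nu\le\kappa$, because $\Dg\le2G\tDg$.

If $\nu+\min\{\nu,\delta\}<1$, Adaptive AIM is exactly feasible for all large $T$. If $\nu+\min\{\nu,\delta\}>1$ with $\nu,\delta\le1$, Theorem~\ref{thm:lbadapt} rules this out for every algorithm with $\cO(\sqrt T)$ static regret. For example, let $\delta=\frac14$ and let the constraints move by $T^{-1/4}$ per slot. The violation bounds of \cite{DTC,COLDQ} are then $\cO(T^{3/4})$ and that of \cite{SS} is $\cO(T^{5/8})$, while Adaptive AIM has no violation for large $T$.

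\begin{remark}
AIM and Adaptive AIM use the constants $D$, $R$, and $\beta$ and a lower bound on the margin. DTC-OCO needs only $\beta$ among these. Exact feasibility refers to the constraint of \textbf{P1}, which is imposed at the horizon $T$. At earlier times, the violation of AIM is controlled by the bound on $\HV(T)$.
\end{remark}

\begin{remark}
Like the bounds of \cite{DTC}, our upper bounds do not depend on the dimension. Our lower bounds let the dimension grow and use non-unique optimizers, so better rates in a fixed dimension are not excluded. By Theorem~\ref{thm:lb}(i) and (iii), whenever the bounds of Theorem~\ref{thm:noslater} are sublinear, its regret is optimal and its violation is optimal up to the factor $\log(2+\tau_g/\tau_f)$. We do not know whether this factor is necessary.
\end{remark}

\section{Application to Network Resource Allocation}\label{sec:app}

In the network model of \cite{Chen,DTC}, the vector $\bx_t$ collects transmission and processing rates, and $f_t$ is their cost. The constraint is $\bg_t(\bx)=\mathbf{M}\bx+\boldsymbol{\alpha}_t$, where $\mathbf{M}$ describes the topology and $\boldsymbol{\alpha}_t$ lists the arrivals. The backlogs start empty and follow $\mathbf{Q}_{t+1}=[\mathbf{Q}_t+\bg_t(\bx_t)]^+$. Costs and arrivals are measured at different nodes, so their delays need not agree.

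Here $e_t$ is the error in the newest arrival report, and $\hat\bx_t$ is found by a linear program. Theorem~\ref{thm:main} applies when the average report error is below the capacity margin $\epsilon$. AIM then allocates to every node a total service at least equal to its total input. Every backlog stays below $\HV(T)\le\epsilon E/(2DR)$ throughout.

The restriction on the report errors can be dropped when the average load is predictable. Suppose that the controller knows $\bar\bx\in\X_0$ and $\mu\in(0,\epsilon]$ with $\mathbf{M}\bar\bx+\frac1T\sum_t\boldsymbol{\alpha}_t\preceq-\mu\mathbf{1}$. Run AIM with this $\mu$, both streams, $\psi_t=0$, $E=A+\lambda B$, and $\hat\bx_t=\bar\bx$. Then (\ref{eq:key}) holds as before, the sum in (\ref{eq:slack}) is at most $-\mu T$, and (\ref{eq:m1})--(\ref{eq:m3}) are valid for any $\hat\bx_t\in\X_0$. The proof of Theorem~\ref{thm:main} thus gives exact feasibility and regret at most $\frac32(A+5DRB/\mu)$, with no condition on $\tDg$.

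\section{Conclusions}\label{sec:con}

We have shown that delayed, time-varying long-term constraints can be met exactly if and only if the delay times the accumulated variation is at most the total margin $\epsilon T$. Below this threshold, AIM attains the minimax dynamic regret up to absolute constants. The loss delay sets the cost of tracking the benchmark, while the constraint delay sets the additional cost of feasibility. We have also determined the violation incurred by algorithms that adapt to unknown variations. The fixed-dimension version of Corollary~\ref{cor:minimax} and the logarithmic factor in Theorem~\ref{thm:noslater} are not settled here.

\end{document}
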